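# Langevin training of finite-channel deep convolutional networks finds the optimal kernel for additive local tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks (CNNs) with finitely many channels often outperform their infinite-channel limit. Local kernel renormalization explains this at equilibrium, but it does not say how good the renormalized kernel is, or whether training reaches it. We answer both questions for tanh and erf CNNs of any fixed depth $L\ge2$ in the standard parametrization, with all weights trained jointly by Langevin dynamics from a Gaussian initialization. The numbers of samples, channels and patches diverge proportionally, at fixed patch size. Inputs are bounded and sign-symmetric, with finite-range dependence. Labels are noisy, suitably normalized sums of independent random odd functions of local windows, with unknown covariance. The temperature equals the noise variance, or may be lower for continuous inputs. We prove that if the last convolutional layer has a small enough ratio of channels to samples, then after a time independent of the system size the time-averaged output is arbitrarily close to the Gaussian process predictor built from the true covariance. No kernel method has a smaller mean test error, and for Gaussian tasks no learning algorithm does. The same training leaves locally connected networks of proportional width, and CNNs with many more channels than samples, at the infinite-width predictor. In an explicit example they need exponentially more samples, as a function of the patch size.

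## I. Introduction

With infinitely many channels, a Bayesian CNN is a Gaussian process with a fixed kernel, the NNGP kernel [1,2]. In the absence of pooling this kernel does not see weight sharing: a locally connected network (LCN) has the same limit [1]. Finite networks behave differently. CNNs often outperform their limit, while LCNs do not [1,3,4].

Aiudi, Pacelli, Vezzani, Burioni and Rotondo [5] traced this difference to *local kernel renormalization*. Building on Refs. [6,7], they derived an effective action for one hidden layer, with the number of samples proportional to the number of channels. In their action, weight sharing lets the posterior reshape the kernel according to the data. The derivation rests on an unproved Gaussian equivalence. The picture has since been made rigorous for deep linear CNNs [8] and extended to deep nonlinear ones through an approximate Wishart ansatz [9]. Other theories of kernel adaptation are developed in Refs. [10–12]. Large deviation principles for the hidden kernels are known at fixed sample size [13,14].

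These works describe the prior or the equilibrium posterior, and they leave two questions open.

1. *How good is the renormalized kernel?* A change of kernel need not be an improvement.
2. *Does training find it?* The loss is not convex, and the posterior may have metastable states, as observed in deep networks in Ref. [9].

Existing analyses of CNN training, such as Refs. [15–17], concern particular teacher models. We know of no result showing that joint training of all layers of a deep nonlinear CNN attains the optimal error over a nonparametric family of tasks.

We prove such a result for images made of many small patches and for targets that are additive over patches. The assumptions are listed in Sec. II. With a sufficiently narrow last layer, Langevin dynamics brings the renormalized kernel arbitrarily close to the covariance of the task, in a time independent of the size of the problem (Theorem 1). Without weight sharing, or with too many channels, the same dynamics returns the NNGP predictor (Theorem 2). The proofs use no Gaussian equivalence and do not require the dynamics to reach equilibrium.

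Several earlier ideas enter the argument. The patches act as related tasks from which a common prior is estimated, as in empirical Bayes and multitask learning [18]. That many outputs keep a wide Bayesian network from being lazy underlies deep kernel machines [12]. Treating the law of one neuron as a bounded perturbation of a Gaussian comes from mean-field Langevin dynamics [19], which has been applied to kernel learning in two-layer networks [20]. Obtaining guarantees from local stationarity instead of mixing follows Ref. [21].

## Results

## II. A deep CNN with many patches, and the best kernel it could have

A channel of layer $\ell$ is a function of the receptive field $z$ of that layer. The field $z$ is the union of $M_\ell$ receptive fields $z_{(1)},\dots,z_{(M_\ell)}$ of the layer below, and

$$u^\ell_a(z)=\sigma\Big(\frac1{\sqrt{M_\ell N_{\ell-1}}}\sum_{m=1}^{M_\ell}\sum_{b=1}^{N_{\ell-1}}W^\ell_{amb}\,u^{\ell-1}_b(z_{(m)})\Big),\qquad a=1,\dots,N_\ell .\tag{1}$$

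Here $u^0_b$ are the pixel values and $\sigma$ is tanh or erf. The depth $L$, the filter sizes, the strides and the spatial dimension are arbitrary but fixed.

The last hidden layer has $N=N_L$ channels and $k$ positions. We call their receptive fields $x_1,\dots,x_k$ *patches*; they may overlap. The $M_L$ subfields $z_{(m)}$ of a patch are its *windows*. If the last filter is $1\times1$, the only window is the whole patch. The output is

$$f_\theta(x)=\frac1{\sqrt{kN}}\sum_{i=1}^k\sum_{a=1}^N v_{ia}\,u^L_a(x_i),\qquad \theta=(W,v).\tag{2}$$

In an LCN, every position of every layer has its own weights $W$.

The prior $\gamma$ is the standard Gaussian on all weights. Given a training set $(x^\mu,y^\mu)_{\mu\le P}$ and a temperature $T>0$, all weights evolve by

$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt2\,dB_t,\qquad\theta_0\sim\gamma,\qquad\mathcal L=\frac1{2T}\sum_\mu\big[y^\mu-f_\theta(x^\mu)\big]^2+\frac{|\theta|^2}2 .\tag{3}$$

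Up to the unit of time, this is the dynamics simulated in Ref. [5]. Its invariant law is the posterior $\pi\propto e^{-\mathcal L}$. The prediction is the time average along a single run,

$$\bar f_t=\frac1t\int_0^tf_{\theta_s}\,ds .$$

We let $k\to\infty$ with $P/k\to\alpha\in(0,\infty)$ and $P/N_\ell\to\alpha_\ell$, and we write $\alpha_c=\alpha_L$. When all these ratios are positive and finite, the CNN has of order $P^2$ weights.

**(A) Inputs.** The images are i.i.d., with entries in $[-1,1]$. All patches have the same law $p$, which does not depend on $k$ and is invariant under $z\to-z$. The positions split into a fixed number $J$ of classes, and the patches in each class are independent. Symmetric stationary fields with finite-range dependence satisfy this for any stride.

**(B) Labels.** We have $y^\mu=f_*(x^\mu)+\zeta^\mu$, where

$$f_*(x)=\frac1{\sqrt k}\sum_{i=1}^kh_i(x_i).\tag{4}$$

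The $h_i$ are i.i.d. centered random odd functions. Their covariance $\kappa_*(z,z')=\mathbb E\,h(z)h(z')$ satisfies $\kappa_*(z,z)\le1$, and $\sup_z\mathbb E\,h(z)^6<\infty$. The noise $\zeta^\mu$ is i.i.d. and centered, with variance $\Delta>0$ and finite sixth moment. Images, teacher and noise are independent, and the laws of $h$ and $\zeta$ do not depend on $k$.

**(C) Normalization and temperature.** Let $\mathcal U$ be the trace-norm closed convex hull of the operators $u\otimes u$ on $L^2(p)$, where $u$ is an odd function of one window with $|u|\le1$. We assume $0\le\Delta-T<1$ and $\kappa_*\in(1-\Delta+T)\,\mathcal U$. If $T<\Delta$, we also assume that some window has an atomless law.

The condition on $\kappa_*$ involves no smoothness. Any uniformly bounded teacher that depends on one window satisfies it once the labels are rescaled so that $\sup|h|^2+\Delta\le1$.

A *patch kernel* is a function $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ is an odd map into a separable Hilbert space and $|\phi|\le1$. It defines a $P\times P$ matrix and a predictor,

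$$(K_\kappa)_{\mu\nu}=\frac1k\sum_i\kappa(x_i^\mu,x_i^\nu),\qquad\hat f_\kappa(x)=\sum_\mu\frac1k\sum_i\kappa(x_i,x_i^\mu)\,\big[(T+K_\kappa)^{-1}y\big]_\mu .\tag{5}$$

The network carries the patch kernel $\hat\kappa=\frac1N\sum_au^L_a\otimes u^L_a$. Its matrix $K=K_{\hat\kappa}$ is the similarity matrix of Ref. [5]. Its predictor $\hat f_\theta=\hat f_{\hat\kappa}$ is the posterior mean of the output given the hidden weights. Under the prior, $\hat\kappa$ tends to the NNGP patch kernel $\kappa_\infty$ as the widths grow.

Given the images, the labels have covariance $\Sigma=\Delta+K_{\kappa_*}$. The *oracle predictor* $\hat f_*$ is given by Eq. (5) with $\kappa=\kappa_*$ and with $\Delta$ in place of $T$. Write $\|\cdot\|$ for the $L^2$ norm under the law of a test image. Since $\hat f_*$ is the orthogonal projection of $f_*$ on the linear functions of the labels,

$$\mathbb E\|\hat f-f_*\|^2=\mathbb E\|\hat f_*-f_*\|^2+\mathbb E\|\hat f-\hat f_*\|^2\tag{6}$$

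for every predictor $\hat f$ that is linear in $y$. This includes regression with any kernel and any ridge. If teacher and noise are Gaussian, Eq. (6) holds for *every* predictor, so $\hat f_*$ is Bayes-optimal.

## III. Finite-channel CNNs trained by Langevin dynamics reach the optimal kernel

We measure the error of a kernel by

$$e(\kappa)=\frac1P\,\|T+K_\kappa-\Sigma\|_F^2,\qquad e_\theta=e(\hat\kappa).\tag{7}$$

With this normalization the diagonal and the off-diagonal entries both contribute at order one.

**Theorem 1.** *Let $L\ge2$, assume (A)–(C), and fix $\alpha,\alpha_1,\dots,\alpha_{L-1}\in(0,\infty)$. For every $\varepsilon>0$ there is $\bar\alpha$ such that, for every finite $\alpha_c>\bar\alpha$, there is a time $t_0$ independent of $k$ with the following property. For any training times $t=t_k\ge t_0$, with probability tending to one:*

- *(a) $\|\bar f_t-\hat f_*\|\le\varepsilon$;*
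- *(b) $e_{\theta_s}\le\varepsilon$ for all but a fraction $\varepsilon$ of the times $s\in[0,t]$.*

*Statement (a) also holds for the posterior mean. For $t=t_0$ it holds for the average over the iterates of the Euler discretization of Eq. (3), with step $k^{-c}$ and $c$ a large enough constant.*

The probability is over the data, the initialization and the training noise. The network is not given $\kappa_*$. Yet after polynomially many steps of noisy gradient descent it matches a learner that knows $\kappa_*$.

When $T<\Delta$, the network also compensates for the low temperature. By (b), its similarity matrix acquires the missing ridge $\Delta-T$ on the diagonal.

If the patches are independent, Theorem 1 also covers the fixed, translation-invariant target $k^{-1/2}\sum_ih(x_i)$. Flipping the sign of patch $i$ in all images, together with the readout weights at $i$, is a symmetry of the problem. This target is therefore equivalent to Eq. (4) with $h_i=\pm h$ and random signs.

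## IV. A mechanism for feature learning: every wrong kernel is unstable

We outline the argument here; the proof is in Appendix D. Let $r=(y^\mu-f_\theta(x^\mu))_\mu$ be the residual. For a symmetric matrix $A$, set

$$\ell_r(A)=\frac1P\Big(\frac{\operatorname{Tr}A}T-\frac{r^\top Ar}{T^2}\Big).\tag{8}$$

**A channel equilibrates in bounded time.** Freeze everything except one channel of the last hidden layer, and integrate out its $k$ readout weights. Its filter $w$ then has density proportional to $\exp[-\frac{\alpha_c}2\ell_r(K_w)]$ with respect to the prior, up to small errors. Here $K_w$ is the similarity matrix of that channel alone.

This tilt is of order one because the same filter acts on all $k$ patches. It is also bounded, so the channel relaxes in a time independent of $k$. For large $\alpha_c$ it nearly minimizes $\ell_r(K_w)$ over the functions it can represent.

**Depth supplies the competitor.** With $L\ge2$, a channel can approximate any odd function of a window bounded by one, and this remains true while the lower layers are trained. Take $T=\Delta$ for simplicity. Averaging over channels then gives $\ell_r(K-K_{\kappa_*})\le o_{\alpha_c}(1)$.

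**The force has a sign.** Let $G=(T+K)^{-1}$. Averaging over the readout and the labels gives

$$\ell_r(K-K_{\kappa_*})\approx\frac1P\,\big\|G^{1/2}(K-K_{\kappa_*})G^{1/2}\big\|_F^2 .\tag{9}$$

The last two statements are compatible only if $K\approx K_{\kappa_*}$. Metastable states may exist, but the dynamics can stay only in states with a nearly optimal kernel.

In Ref. [5], which considers a few large patches, the patch kernel stays fixed and pairs of positions are reweighted by a matrix $\bar Q_{ij}$. With many small patches, the renormalized object is the patch kernel itself.

## V. Locally connected and very wide networks keep the infinite-width predictor

**Theorem 2.** *Assume (A) and (B), and let $T>0$. Consider either an LCN with all $\alpha_\ell\in[0,\infty)$, or a CNN with all $\alpha_\ell=0$. There is a constant $C$ such that, for any $t=t_k>0$ and any $\varepsilon>0$, with probability tending to one,*

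$$\|\bar f_t-\hat f_{\kappa_\infty}\|\le C/\sqrt t+\varepsilon .$$

| Architecture | Channels | Long-time predictor |
|---|---|---|
| CNN | $N_\ell\gg P$ | NNGP |
| LCN | $N_\ell\gtrsim P$ | NNGP |
| CNN, $L\ge2$ | $N_\ell\propto P$, $\alpha_c$ large | arbitrarily close to the oracle |

*Table I. Summary of Theorems 1 and 2.*

The gap between the two outcomes can be very large. Let the patches be independent and uniform on $\{\pm1\}^D$. Let the first filter cover a patch and all later filters be $1\times1$. Take $h_i(z)=c_i\prod_{j\in S}z_j$, with $c_i$ standard Gaussian and $|S|=n$ odd. Take Gaussian noise, $T=\Delta$ and $\alpha>1$.

**Corollary 3.** *In this example, the following bounds on $\|\bar f_t-f_*\|^2$ hold up to an arbitrarily small error, for large fixed $t$, with probability tending to one.*

- *(a) The CNN of Theorem 1 has error at most $\Delta/(\alpha-1)$.*
- *(b) The networks of Theorem 2 have error at least $1-\big[\alpha(1+\Delta)/\big(\Delta\binom Dn\big)\big]^{1/2}$.*
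- *(c) A CNN with one hidden layer and any number of channels has error at least $1-[\alpha(1+\Delta)/(\Delta n)]^{1/2}$.*

The zero predictor has error 1. For small $\Delta$, two samples per patch suffice for the deep finite-channel CNN. For $n\approx D/2$, the networks in (b) need a number of samples per patch that is exponential in $D$. Part (c) shows that Theorem 1 fails for $L=1$.

## VI. Discussion

For additive local tasks, kernel renormalization in a deep CNN yields the best possible kernel, and noisy gradient descent finds it. Weight sharing, a limited number of channels and a second hidden layer are each needed.

The result has the following limits.

- The threshold $\bar\alpha$ depends on the widths of the lower layers. We do not know whether Theorem 1 holds with equal widths throughout.
- The constants depend on the patch size and on the task, and our bound on $t_0$ is exponential in $\alpha_c$. The theorem gives no efficient algorithm for parities of growing order.
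- We do not treat biases, pooling, unbounded activations, fully connected networks or training without noise.
- The regime of a few large patches is not covered, so we make no claim about the effective action of Ref. [5].

Equal widths seem the most natural next problem. One would have to show that the lower layers cannot discard a feature before the last layer has used it.

## Appendix A: Random matrix estimates

Constants $C,c>0$ may depend on the depth and filter geometry, the data law, $T$, $\alpha$ and $\alpha_1,\dots,\alpha_{L-1}$. They never depend on $k$, on $\alpha_c$ or on the small parameters below. Constants $C',c'$ may depend on anything except $k$. The symbol $o(1)$ refers to $k\to\infty$, in probability over the data when the quantity is random. We fix

$$c_0=(4+\Delta)/T,\qquad B=2c_0+1 .$$

We identify a patch kernel with an operator on $L^2(p)$ and write $\|\cdot\|_1$ for the trace norm. The integral kernel of $\sqrt\kappa$ is a feature map for $\kappa$ outside a null set. For these feature maps, the Powers–Størmer inequality [22] gives

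$$\mathbb E|\phi-\phi'|^2=\|\sqrt\kappa-\sqrt{\kappa'}\|_{HS}^2\le\|\kappa-\kappa'\|_1 .\tag{A1}$$

To include LCNs we allow an *array* of kernels, one for each position. For maps $\phi_1,\dots,\phi_k$, define the function

$$(\Psi\vartheta)(x)=k^{-1/2}\sum_i\langle\vartheta_i,\phi_i(x_i)\rangle,$$

and let $\Phi\vartheta\in\mathbb R^P$ be its values on the training images. Then $K_\kappa=\Phi\Phi^*$ and $\hat f_\kappa=\Psi\Phi^*(T+\Phi\Phi^*)^{-1}y$.

Odd maps are centered, so splitting the positions into the $J$ classes gives

$$\|\Psi\|^2\le\frac Jk\max_i\sup_{|q|=1}\mathbb E\langle q,\phi_i\rangle^2 .\tag{A2}$$

Also $\|\Phi^*(T+\Phi\Phi^*)^{-1}\|\le1/(2\sqrt T)$. Hence $\|\hat f_\kappa\|\le C|y|/\sqrt k$ for every kernel array.

**Lemma A1.** *Let $\phi_i$ be fixed odd maps with $|\phi_i|\le2$ and $\mathbb E|\phi_i|^2\le\delta\le4$. With probability at least $1-e^{-BP}$, $\|\Phi\|\le\omega(\delta)$. The function $\omega$ is bounded and tends to $0$ as $\delta\to0$.*

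*Proof.* In a Hilbert space,

$$\cosh|a+b|+\cosh|a-b|\le2\cosh|a|\cosh|b| .$$

Indeed, $x\mapsto\cosh\sqrt x$ is convex, so the left side is largest when $a$ and $b$ are collinear. For $\lambda>0$ we also have

$$\log\mathbb E\cosh(\lambda|\phi_i|)\le\min(\delta\lambda^2e^{2\lambda},2\lambda)\le\beta^2\lambda^2,$$

where $\beta^2=\sup_\lambda\min(\delta e^{2\lambda},2/\lambda)$. This quantity is bounded and tends to $0$ with $\delta$.

Fix a unit vector $s\in\mathbb R^P$ and let $S_i=\sum_\mu s_\mu\phi_i(x_i^\mu)$. The summands are independent and symmetric, so the two bounds give $\mathbb E\cosh(\lambda|S_i|)\le e^{\beta^2\lambda^2}$. Averaging over $\lambda\sim\mathcal N(0,1/4\beta^2)$ gives $\mathbb Ee^{|S_i|^2/8\beta^2}\le\sqrt2$. Hölder's inequality over the classes then yields

$$\mathbb E\exp\Big(\sum_i|S_i|^2/8J\beta^2\Big)\le2^{k/2}.$$

Now $\sum_i|S_i|^2=k|\Phi^*s|^2$. Using a $\frac12$-net of the sphere,

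$$\mathbb P(\|\Phi\|>x)\le5^P2^{k/2}e^{-kx^2/32J\beta^2}.$$

Take $\omega=C\beta$. ∎

Apply the lemma to $\phi$, $\phi'$ and $\phi-\phi'$, and use (A1) and (A2). After enlarging $\omega$, we find that two fixed kernel arrays with $\max_i\|\kappa_i-\kappa_i'\|_1\le\delta$ satisfy

$$\|K_\kappa\|\le C,\qquad\|K_\kappa-K_{\kappa'}\|\le\omega(\delta),\qquad\|\hat f_\kappa-\hat f_{\kappa'}\|\le\omega(\delta)\,|y|/\sqrt k,\tag{A3}$$

with probability at least $1-3e^{-BP}$ over the images. In particular $\|\Sigma\|\le C$ with probability tending to one.

For fixed lower weights, a last-layer channel is $u_w(z)=\sigma(w\cdot\phi(z))$, where $\phi$ is odd and $|\phi|\le1$. Let $\Phi_w$ be the $P\times k$ matrix with entries $k^{-1/2}u_w(x_i^\mu)$, and let $K_w=\Phi_w\Phi_w^\top$.

**Lemma A2.** *Fix the lower weights and $R\ge1$. With probability at least $1-e^{-BP}$, for all $|w|,|w'|\le R\sqrt k$,*

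$$\|\Phi_w\|\le CR,\qquad\|\Phi_w-\Phi_{w'}\|\le CR\,|w-w'| .$$

*Proof.* Let $\chi(a,b)$ be either $\sigma(a)$ or $\sigma'(a)b$. Both are bounded and Lipschitz on $\mathbb R\times[-1,1]$, and both change sign under $(a,b)\to(-a,-b)$. For unit vectors $s\in\mathbb R^P$, $s'\in\mathbb R^k$ and one class of positions, set

$$Y=\sup_{|w|\le R\sqrt k,\ |q|\le1}\ \sum_\mu\sum_{i\in\text{class}}s_\mu s_i'\,\chi\big(w\cdot\phi(x_i^\mu),\,q\cdot\phi(x_i^\mu)\big).$$

By symmetry, we may multiply the summands by independent signs without changing the law of $Y$. Replacing the signs by standard Gaussians costs a constant factor in the expectation. The Sudakov–Fernique comparison then gives

$$\mathbb EY\le C\,\mathbb E\sup_{w,q}\sum_{\mu,i}s_\mu s_i'\,(\xi_{\mu i}w+\xi'_{\mu i}q)\cdot\phi(x_i^\mu)\le C(R\sqrt k+1),$$

with $\xi,\xi'$ standard Gaussian. Bounded differences give $\mathbb P(Y>\mathbb EY+x)\le e^{-cx^2}$.

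Take $x=C\sqrt k$, and a union bound over the classes and over $\frac14$-nets for $s$ and $s'$. This bounds $\Phi_w$ and all its directional derivatives on the ball. ∎

**Lemma A3.**

- *(a) Let $A$ be symmetric and depend only on the images, with $\|A\|\le C'$ with probability tending to one. Then $y^\top Ay-\operatorname{Tr}A\Sigma=o(P)$.*
- *(b) For each fixed patch kernel, $\|\hat f_\kappa-\hat f_*\|^2\le C\,e(\kappa)+o(1)$.*
- *(c) Under (C), for every $\eta>0$ there is a finite convex combination $\kappa^\circ=\sum_jq_j\,u_j\otimes u_j$ with $e(\kappa^\circ)\le\eta$ with probability tending to one. Each $u_j$ is an odd function of one window with $|u_j|\le1$.*

*Proof.* (a) Given the images, $y=\sum_{j\le k+P}Y_j$ is a sum of independent centered vectors, one for each $h_i$ and one for each $\zeta^\mu$. They satisfy $\mathbb E|Y_j|^6\le C$. Therefore

$$\operatorname{Var}(y^\top Ay)\le\|A\|^2\sum_j\mathbb E|Y_j|^4+2\operatorname{Tr}(A\Sigma A\Sigma)=O(P).$$

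(b) Let $d(x,x')=\frac1k\sum_i(\kappa-\kappa_*)(x_i,x_i')$. Given $x'$, the summands are bounded, centered and independent within classes. So $\mathbb E\,d^4\le C/k^2$. The variance bounds for sample means and U-statistics then give

$$\sum_\mu\mathbb E_x\,d(x,x^\mu)^2=P\,\mathbb E\,d^2+o(1)=\frac1P\sum_{\mu\ne\nu}d(x^\mu,x^\nu)^2+o(1).\tag{A4}$$

The last sum is at most $e(\kappa)$.

With $G=(T+K_\kappa)^{-1}$, write $\hat f_\kappa-\hat f_*=\mathcal By$, where

$$\mathcal B=(\Psi\Phi^*-\Psi_*\Phi_*^*)\,G+\Psi_*\Phi_*^*\,(G-\Sigma^{-1}).$$

By (A2) and Lemma A1, $\|\mathcal B\|\le C/\sqrt k$. Part (a) therefore gives $\|\mathcal By\|^2\le C\|\mathcal B\|_{HS}^2+o(1)$.

The squared Hilbert–Schmidt norm of $\Psi\Phi^*-\Psi_*\Phi_*^*$ is the left side of (A4). For the second term, $\|\Psi_*\Phi_*^*\|^2\le C/k$ and $\|G-\Sigma^{-1}\|_F^2\le Pe(\kappa)/(T\Delta)^2$.

(c) If $T=\Delta$, approximate $\kappa_*\in\mathcal U$ in trace norm and use (A3).

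If $T<\Delta$, choose orthonormal odd $\pm1$-valued functions $b_1,\dots,b_n$ of the atomless window, and set $\kappa_n=\frac1n\sum_jb_j\otimes b_j$. The matrix $K_{\kappa_n}$ has unit diagonal. By (A2), its off-diagonal entries have second moment

$$\|\Psi\Psi^*\|_{HS}^2\le\|\Psi\|^2\le J/(kn).$$

As in (A4), it follows that $\frac1P\|K_{\kappa_n}-1\|_F^2\le C/n+o(1)$. Take $n$ large and approximate $\kappa_*+(\Delta-T)\kappa_n$, which lies in $\mathcal U$ by (C). ∎

By part (a), $|y|^2\le(2+\Delta)P$ with probability tending to one. We work on this event from now on.

## Appendix B: The hidden kernels under the prior

Put $p_L=p$, and let $p_{\ell-1}$ be the average over $m$ of the laws of $z_{(m)}$ under $p_\ell$. Let $\hat\kappa_\ell=\frac1{N_\ell}\sum_au_a^\ell\otimes u_a^\ell$, acting on $L^2(p_\ell)$. The kernel $\hat\kappa_0$ is deterministic.

For a kernel $\kappa$ of layer $\ell-1$, let $\Gamma_\kappa$ be the centered Gaussian law on $L^2(p_\ell)$ with covariance $\frac1{M_\ell}\sum_m\kappa(z_{(m)},z'_{(m)})$. This covariance is a 1-Lipschitz function of $\kappa$ in trace norm. Given the lower layers, the preactivations of layer $\ell$ are i.i.d. with law $\Gamma_{\hat\kappa_{\ell-1}}$.

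For $\varrho>0$, define $\mathcal C_0(\varrho)=\{\hat\kappa_0\}$ and

$$\mathcal C_\ell(\varrho)=\Big\{\int\sigma(g)\otimes\sigma(g)\,\rho(dg)\ :\ \mathrm{KL}(\rho\,\|\,\Gamma_\kappa)\le\varrho\ \text{ for some }\kappa\in\mathcal C_{\ell-1}(\varrho)\Big\}.$$

Parts (a) and (b) below are convolutional, functional versions of estimates in Refs. [13,14].

**Lemma B1.**

- *(a) $\mathcal C_\ell(\varrho)$ is compact in trace norm. As $\varrho\downarrow0$ it shrinks to the NNGP kernel of layer $\ell$.*
- *(b) For $\delta>0$, as the widths diverge, $\gamma\{\operatorname{dist}(\hat\kappa_\ell,\mathcal C_\ell(\varrho))\ge\delta\}\le\exp[-(\varrho-o(1))\min_{1\le j\le\ell}N_j]$.*
- *(c) Let $L\ge2$, let $u$ be an odd function of one window with $|u|\le1$, and let $\eta>0$. There are $p_0,\delta>0$ such that $\Gamma_\kappa\{\|\sigma(g)-u\|_{L^2(p)}<\eta\}\ge p_0$ whenever $\operatorname{dist}(\kappa,\mathcal C_{L-1}(\varrho))<\delta$.*

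*Proof.* By the inequality in (A1), $\Gamma_\kappa$ and $\Gamma_{\kappa'}$ can be coupled so that $g-g'$ is a centered Gaussian with $\mathbb E\|g-g'\|^2\le\|\kappa-\kappa'\|_1$. In particular, $\kappa\mapsto\Gamma_\kappa$ is weakly continuous. The map $g\mapsto\sigma(g)\otimes\sigma(g)$ is bounded and Lipschitz into the trace class.

(a) Measures with bounded entropy relative to a compact family of measures form a tight set. Relative entropy is jointly lower semicontinuous. Both claims follow by induction on $\ell$.

(b) We use induction on $\ell$. Cover $\mathcal C_{\ell-1}(\varrho)$ by finitely many $\delta'$-balls centered in it. Up to an event of the stated probability, $\hat\kappa_{\ell-1}$ is within $2\delta'$ of a center $\kappa$.

Couple the preactivations $g_a$ with i.i.d. $g_a'\sim\Gamma_\kappa$ as above. Then $\mathbb E\exp(\|g_a-g_a'\|^2/8\delta')\le\sqrt2$. So the two empirical kernels differ by more than $\delta/2$ with probability at most $2^{N_\ell/2}e^{-cN_\ell\delta^2/\delta'}$. For small $\delta'$ this is below $e^{-\varrho N_\ell}$.

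Finally, apply the upper bound in Sanov's theorem [23] to the $g_a'$. It shows that their empirical kernel is at distance at least $\delta/2$ from $\mathcal C_\ell(\varrho)$ with probability at most $e^{-(\varrho-o(1))N_\ell}$.

(c) We first show by induction that, for $\ell\ge1$, every element of $\mathcal C_\ell(\varrho)$ is injective on odd functions.

The support of a centered Gaussian law is the closure of the range of its covariance. So if $\kappa$ is injective on odd functions, the support of $\Gamma_\kappa$ contains every bounded odd function of a single $z_{(m)}$. It therefore contains every linear function of $z$. The latter is also true in the first layer.

Take $\kappa\in\mathcal C_{\ell-1}(\varrho)$ and a nonzero odd $h\in L^2(p_\ell)$. Set $F(g)=\langle h,\sigma(g)\rangle$. Write $g=\sum_j\xi_jb_j$ with i.i.d. standard Gaussians $\xi_j$ and $|b_j|\le1$. The function $\sigma$ is bounded and holomorphic on a strip around the real axis. Hence, for fixed $(\xi_j)_{j>n}$, $F$ is real analytic in $\xi_1,\dots,\xi_n$, and it vanishes either identically or on a null set. Thus $\{F=0\}$ is a tail event up to null sets, and it has probability $0$ or $1$.

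Suppose it has probability $1$. By continuity, $F$ vanishes on the support, so $\langle h,\sigma(s\,a\cdot z)\rangle=0$ for all $s$ and $a$. All odd Taylor coefficients of $\sigma$ are nonzero. So $h$ is orthogonal to all odd powers of linear forms, hence to all odd polynomials. This forces $h=0$, a contradiction.

Therefore $F\ne0$ almost surely, and $\int F^2d\rho>0$ for every $\rho\ll\Gamma_\kappa$. This proves injectivity.

For $\kappa\in\mathcal C_{L-1}(\varrho)$, the support of $\Gamma_\kappa$ consequently contains $\sigma^{-1}((1-\eta')u)$ for every $\eta'\in(0,1)$. So the probability in (c) is positive on a compact set. It is lower semicontinuous in $\kappa$, because the event is open. It is therefore bounded below on a neighborhood of that set. ∎

For an LCN, allow a different element of $\mathcal C_{\ell-1}(\varrho)$ for each offset $m$ in the definition of $\mathcal C_\ell(\varrho)$. The covariance is still a Lipschitz function of these kernels. Only boundedly many positions feed a given top position. With a union bound over them, the proofs of (a) and (b) apply to the kernel $\hat\kappa^{(i)}$ of each top position $i$.

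## Appendix C: From the prior to the trajectory

This appendix applies to CNNs and LCNs of any depth and any widths. Write $\mathbb P_\gamma$ and $\mathbb P_\pi$ for the laws of Eq. (3) started from $\gamma$ and from $\pi$. Since $\pi$ is a finite measure, the diffusion does not explode. It is reversible under $\mathbb P_\pi$, with Dirichlet form $\int|\nabla\psi|^2d\pi$ [24].

Let $\Omega_0=\{\theta:\sum_\mu f_\theta(x^\mu)^2\le2P\}$. Under the prior, given the hidden weights, the training outputs have law $\mathcal N(0,K)$ with $\operatorname{Tr}K\le P$. By (A3) and Chebyshev's inequality, $\gamma(\Omega_0)=1-o(1)$.

On $\Omega_0$ the data term of $\mathcal L$ is at most $c_0P$. So its exponential weight has prior mean between $\frac12e^{-c_0P}$ and $1$. It follows that

$$\pi\le2e^{c_0P}\gamma,\qquad\mathbf 1_{\Omega_0}\gamma\le e^{c_0P}\pi,\qquad\mathbb P_\gamma(\,\cdot\,)\le e^{c_0P}\,\mathbb P_\pi(\,\cdot\,)+o(1).\tag{C1}$$

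Call a data-dependent set $\mathcal N$ of weights *negligible* if $e^{c_0P}\pi(\mathcal N)=o(1)$. Finite unions of negligible sets are negligible. By (C1), the trajectory spends a fraction $o(1)$ of any time interval $[0,t_k]$ in a negligible set.

By (C1) and Fubini's theorem, $\mathcal N$ is negligible in either of two cases:

- $\gamma(\mathcal N)\le e^{-BP}$;
- each fixed $\theta$ belongs to $\mathcal N$ with probability $O(e^{-BP})$ over the images.

The second case lets us use (A3) and Lemma A2 for trained weights, although these depend on the data.

**Lemma C1.** *For any $t=t_k>0$, with probability tending to one,*

$$\Big\|\bar f_t-\frac1t\int_0^t\hat f_{\theta_s}\,ds\Big\|\le\frac C{\sqrt t}.$$

*Proof.* We use a forward–backward martingale decomposition, after Lyons and Zheng [25].

Write $f_\theta=\Psi_Wv$. Then $\|\Psi_W\|^2\le J/k$ and $\|\Psi_W\|_{HS}\le1$. The loss is quadratic in $v$, so $\nabla_v\mathcal L=H_W(v-\bar v_W)$, with $H_W\succeq1$ and $\Psi_W\bar v_W=\hat f_\theta$. Put $\Xi_s=\Psi_{W_s}H_{W_s}^{-1}$. Equation (3) gives

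$$\int_0^t\Xi_s\,dv_s=-\int_0^t(f_{\theta_s}-\hat f_{\theta_s})\,ds+\sqrt2\,M_t,\qquad M_t=\int_0^t\Xi_s\,dB^v_s .$$

The processes $W$ and $v$ have zero quadratic covariation. So the left side is also a Stratonovich integral, and it changes sign under time reversal. Under $\mathbb P_\pi$, add the same identity for the reversed path. We obtain

$$\sqrt2\int_0^t(f_{\theta_s}-\hat f_{\theta_s})\,ds=M_t+\tilde M_t,$$

where $\tilde M_t$ has the law of $M_t$.

Apply Itô's formula to $(\|M_s\|^2+t)^{1/2}$ on $[0,t]$. Its drift is at most $1/(2\sqrt t)$, and its martingale part has quadratic variation at most $Jt/k$. Hence

$$\mathbb P_\pi\big(\|M_t\|>(\tfrac32+x)\sqrt t\big)\le e^{-kx^2/2J}.$$

Choose $x$ large and use (C1). ∎

## Appendix D: Proof of Theorem 1

For a smooth compactly supported $\psi$ with $\int\psi^2d\pi=1$, write

$$\langle F\rangle=\int F\psi^2\,d\pi,\qquad\mathcal I=\frac1P\int|\nabla\psi|^2\,d\pi .$$

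**Proposition D1.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$ there is $\bar\alpha$ such that the following holds for each finite $\alpha_c>\bar\alpha$. There are a constant $C'$ and a set $\mathcal G$ with negligible complement such that, with probability tending to one, every $\psi$ satisfies*

$$\langle\mathbf 1_{\mathcal G}\,e_\theta\rangle\le\varepsilon+C'\langle\mathbf 1_{\mathcal G^c}\rangle+C'\sqrt{\mathcal I}.\tag{D1}$$

*On $\mathcal G$ we also have $e_\theta\le C$ and $\|\hat f_\theta-\hat f_*\|^2\le Ce_\theta+\varepsilon$.*

*Proof.* Fix a small $\eta>0$. Let $\kappa^\circ=\sum_jq_j\,u_j\otimes u_j$ be given by Lemma A3(c), and put $K^\circ=K_{\kappa^\circ}$. Let $w_a$ and $v_a\in\mathbb R^k$ be the filter and the readout weights of channel $a$ in the last hidden layer.

**Step 0: the set $\mathcal G$.** The filter $w_a$ has dimension at most $Ck$. By Gaussian tail bounds and the lower bound on the normalization of $\pi$, there is a constant $R\ge1$, independent of $\alpha_c$ and $\eta$, such that the following condition fails only on a negligible set.

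**(G1)** $|r|\le R\sqrt k$, and $|w_a|,|v_a|\le R\sqrt k$ for all $a$.

We take $R$ large enough that the prior probability of $|w_a|>R\sqrt k$ tends to zero.

Choose $\varrho$ such that $\varrho N_\ell\ge2BP$ for all $\ell<L$ and large $k$. Choose $\eta'$ such that $\omega(2\eta')\le\eta$. Let $p_0$ and $\delta$ be given by Lemma B1(c), with tolerance $\eta'$, for all the $u_j$.

Suppose that $\operatorname{dist}(\hat\kappa_{L-1},\mathcal C_{L-1}(\varrho))<\delta$. Let $\rho_j$ be the prior of a filter $w$, conditioned on $\|u_w-u_j\|_{L^2(p)}<\eta'$ and $|w|\le R\sqrt k$. Set $\rho=\sum_jq_j\rho_j$. For large $k$, convexity of the entropy gives

$$\mathrm{KL}(\rho\,\|\,\text{prior})\le\Lambda:=\log(2/p_0).$$

Moreover, $\int u_w\otimes u_w\,d\rho$ is within $2\eta'$ of $\kappa^\circ$ in trace norm. The number $\Lambda$ depends on $\eta$ but **not** on $\alpha_c$.

By Lemma B1(b), Lemma A2 and (A3), the next condition fails only on a negligible set. It involves only the lower weights.

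**(G2)** $\operatorname{dist}(\hat\kappa_{L-1},\mathcal C_{L-1}(\varrho))<\delta$, the bounds of Lemma A2 hold, and $\|\int K_w\,d\rho-K^\circ\|\le\eta$.

Conditions (G1) and (G2) imply $\|K\|\le C$, and hence $e_\theta\le C$.

Next apply Lemma B1(a,b) to layer $L$, with an entropy bound that may now depend on $\alpha_c$. Outside a negligible set, $\hat\kappa$ is as close as we wish to a fixed finite set of kernels. Lemma A3(a,b) applies to each of them, and (A3) transfers its conclusions to $\hat\kappa$. So the following condition also fails only on a negligible set.

**(G3)** We have $\|\hat f_\theta-\hat f_*\|^2\le Ce_\theta+\eta$. With $G=(T+K)^{-1}$ and $A=G(K-K^\circ)G$, we have $|y^\top Ay-\operatorname{Tr}A\Sigma|\le\eta P$.

Let $\mathcal G$ be the set where (G1)–(G3) hold. Since $e_\theta\le C$ on $\mathcal G$, we may assume $\mathcal I\le1$.

**Step 1: one channel.** Let $r_a=r+\Phi_{w_a}v_a/\sqrt N$ be the residual without channel $a$. It does not depend on $(w_a,v_a)$. Given all other weights, $(w,v)=(w_a,v_a)$ has posterior density proportional to

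$$\exp\Big(-\frac{|w|^2+|v|^2}2+v\cdot b(w)-\frac12v^\top Q_wv\Big),\qquad b(w)=\frac{\Phi_w^\top r_a}{T\sqrt N},\qquad Q_w=\frac{\Phi_w^\top\Phi_w}{TN}.$$

Let $\mathcal G_a$ be the set where (G2) holds, $|r_a|\le2R\sqrt k$, $|w|\le R\sqrt k$ and $|v-b(w)|\le2R\sqrt k$. By Lemma A2, on this set $b$ is bounded by $C'$ and is $C'$-Lipschitz, and $\|Q_w\|\le C'/k$. On $\mathcal G$ we have $|r_a-r|\le C'$. Hence $\mathcal G\subset\mathcal G_a$ for large $k$.

Let $\pi_a$ be the posterior conditioned on the other weights and on $\mathcal G_a$. Use the coordinates $(w,v-b(w))$. In these coordinates $\pi_a$ is a standard Gaussian restricted to a product of two balls, multiplied by

$$\exp\big(\tfrac12|b|^2-\tfrac12v^\top Q_wv\big).$$

This factor lies between $1/C'$ and $C'$. A standard Gaussian restricted to a convex set has Poincaré constant at most one, and a bounded factor changes the constant by a bounded amount [24]. The change of coordinates is Lipschitz. Therefore

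$$\operatorname{Var}_{\pi_a}\psi\le C'\int|\nabla_{(w_a,v_a)}\psi|^2\,d\pi_a .\tag{D2}$$

Now integrate out $v$. The constraint on $v$ removes a fraction $o(1)$ of the mass, uniformly in $w$. The Gaussian integral is proportional to

$$\det(1+Q_w)^{-1/2}\,e^{\frac12b^\top(1+Q_w)^{-1}b}=e^{\frac12(|b|^2-\operatorname{Tr}Q_w)+o(1)}=e^{-\frac P{2N}\ell_{r_a}(K_w)+o(1)} .$$

Put $X_a=\ell_{r_a}(K_{w_a}-K^\circ)$, so that $|X_a|\le C$ on $\mathcal G_a$. The $w$-marginal of $\pi_a$ is the prior, restricted to the ball and tilted by $\exp(-\frac P{2N}X_a+o(1))$.

Compare this marginal with $\rho$ through the Gibbs variational principle. Using (G2), we get

$$\int X_a\,d\pi_a\le\int X_a\,d\rho+\frac{2\Lambda}{\alpha_c}+o(1)\le m,\qquad m:=C\eta+\frac{2\Lambda}{\alpha_c}+o(1).$$

By the Cauchy–Schwarz inequality,

$$\int X_a\psi^2\,d\pi_a\le m\int\psi^2d\pi_a+C\Big(\operatorname{Var}_{\pi_a}\psi\int\psi^2d\pi_a\Big)^{1/2}.$$

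Insert (D2), integrate over the other weights and average over $a$. Two more applications of Cauchy–Schwarz give

$$\frac1N\sum_a\langle\mathbf 1_{\mathcal G_a}X_a\rangle\le m+C'\sqrt{\mathcal I}.$$

On $\mathcal G$ we have $\frac1N\sum_aX_a=\ell_r(K-K^\circ)+o(1)$. Therefore

$$\langle\mathbf 1_{\mathcal G}\,\ell_r(K-K^\circ)\rangle\le m+C\langle\mathbf 1_{\mathcal G^c}\rangle+C'\sqrt{\mathcal I}+o(1).\tag{D3}$$

**Step 2: the readout.** Under $\pi$, given all hidden weights, $r\sim\mathcal N(TGy,\,T-T^2G)$. The conditional mean of $\ell_r(K-K^\circ)$ is thus

$$\bar\ell=\frac1P\big[\operatorname{Tr}G(K-K^\circ)-y^\top G(K-K^\circ)Gy\big].$$

Let $\mathcal A$ be the set where $\|K\|\le C$ and $|\ell_r(K-K^\circ)-\bar\ell|>\eta$. Concentration of Gaussian quadratic forms gives $\pi(\mathcal A\mid W)\le2e^{-c'P}$.

The law $\pi(\,\cdot\mid W)$ is Gaussian with precision at least $1$. By the Gaussian logarithmic Sobolev inequality [24], the mean conditional entropy of $\psi^2\pi$ relative to it is at most $2P\mathcal I$. For probability measures $\nu,\nu'$ one has

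$$\nu(\mathcal A)\log\frac1{\nu'(\mathcal A)}\le\mathrm{KL}(\nu\,\|\,\nu')+\log2 .$$

Applying this conditionally on $W$ gives

$$\langle\mathbf 1_{\mathcal A}\rangle\le C'\mathcal I+o(1).\tag{D4}$$

**Step 3: the sign of the force.** Let $E=T+K-\Sigma$ and $E^\circ=T+K^\circ-\Sigma$, so that $K-K^\circ=E-E^\circ$. On $\mathcal G\setminus\mathcal A$, condition (G3) gives

$$\ell_r(K-K^\circ)\ge\frac1P\operatorname{Tr}\big[(E-E^\circ)\,GEG\big]-2\eta\ge\frac{\|G^{1/2}EG^{1/2}\|_F^2-\|G^{1/2}E^\circ G^{1/2}\|_F^2}{2P}-2\eta .$$

Since $c\preceq G\preceq1/T$ and $e(\kappa^\circ)\le\eta$, the right side is at least $c\,e_\theta-C\eta$.

Both $e_\theta$ and $|\ell_r(K-K^\circ)|$ are bounded by $C$ on $\mathcal G$. Combining this with (D3) and (D4),

$$\langle\mathbf 1_{\mathcal G}\,e_\theta\rangle\le C\Big(\eta+\frac\Lambda{\alpha_c}\Big)+C'\langle\mathbf 1_{\mathcal G^c}\rangle+C'\sqrt{\mathcal I}+o(1),$$

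uniformly in $\psi$. Choose first $\eta$ and then $\bar\alpha$. ∎

**Proof of Theorem 1.** For bounded $V$, the Feynman–Kac formula and the variational characterization of the top of the spectrum give [26]

$$\mathbb E_\pi\,e^{\int_0^tV(\theta_s)\,ds}\le\exp\Big(t\,\sup_\psi\big\{\langle V\rangle-P\mathcal I\big\}\Big).$$

Apply this to $V=\lambda PV_0$, where $V_0=\mathbf 1_{\mathcal G}\,e_\theta-C'\mathbf 1_{\mathcal G^c}$. By (D1), the supremum is at most $P(\lambda\varepsilon+\lambda^2C'^2/4)$. Taking $\lambda=2\varepsilon/C'^2$ in Markov's inequality,

$$\mathbb P_\pi\Big(\frac1t\int_0^tV_0(\theta_s)\,ds>2\varepsilon\Big)\le e^{-tP\varepsilon^2/C'^2}.$$

If $t\ge(c_0+1)C'^2/\varepsilon^2$, then by (C1) this event has probability $o(1)$ under $\mathbb P_\gamma$.

The trajectory spends a fraction $o(1)$ of its time outside $\mathcal G$. So the time average of $\mathbf 1_{\mathcal G}\,e_\theta$ is at most $3\varepsilon$ with probability tending to one. Markov's inequality in time gives (b), after renaming $\varepsilon$.

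We always have $\|\hat f_\theta-\hat f_*\|\le C$. By Proposition D1, the time average of $\|\hat f_\theta-\hat f_*\|^2$ is therefore at most $C\varepsilon$. Lemma C1 now gives (a) for $t_0$ large enough.

The posterior mean equals $\int\hat f_\theta\,d\pi$. For it, use (D1) with $\psi$ approximating the constant $1$.

It remains to treat the discretization, with $t=t_0$. The gradient and Hessian of $\mathcal L$, and the gradient of $\theta\mapsto f_\theta$, are bounded by a fixed power of $k+|\theta|$. Started from $\mathbf 1_{\Omega_0}\gamma$, the law of $\theta_s$ is at most $2e^{2c_0P}\gamma$ by (C1). Its moments are therefore polynomial in $k$. Integrating Eq. (3) shows that the path stays in a ball of radius $k^{c_1}$ with probability tending to one.

Stop the processes on exit from this ball. By Girsanov's theorem, the entropy of the diffusion relative to the interpolated Euler scheme of step $\tau$ is

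$$\frac14\,\mathbb E\int\big|\nabla\mathcal L(\theta_s)-\nabla\mathcal L(\theta_{\tau\lfloor s/\tau\rfloor})\big|^2ds\le k^{c_2}\tau .$$

Take $\tau=k^{-c}$ with $c$ large. The two path laws are then $o(1)$ apart in total variation, and the average over the iterates differs from the time integral by $o(1)$. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 3

**Theorem 2.** By Lemma C1 and the boundedness of $\hat f_\theta$, it suffices to show that $\{\|\hat f_\theta-\hat f_{\kappa_\infty}\|>\varepsilon\}$ is negligible for every $\varepsilon>0$.

For a CNN with $N_\ell/P\to\infty$, apply Lemma B1(a,b) with small $\varrho$. It shows that $\{\|\hat\kappa-\kappa_\infty\|_1>\delta\}$ is negligible for every $\delta>0$. Then use (A3).

For an LCN, fix $\delta>0$. Lemma B1 with large $\varrho$ gives a finite set $\mathcal F\ni\kappa_\infty$ such that, outside a negligible set, every $\hat\kappa^{(i)}$ is within $\delta$ of $\mathcal F$. With small $\varrho$ it gives

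$$\gamma\{\|\hat\kappa^{(i)}-\kappa_\infty\|_1>\delta\}\le e^{-c'P}.$$

Positions with disjoint patches use disjoint weights, and each patch overlaps boundedly many others. So $n$ positions deviate from $\kappa_\infty$ in this way with prior probability at most $k^ne^{-c'nP/C}$. This is below $e^{-BP}$ for a large fixed $n$.

By (A3), up to an error $C\omega(\delta)$, we may therefore replace the network's array by an array $\kappa'\in\mathcal F^k$ that equals $\kappa_\infty$ outside a set of at most $n$ positions. It remains to show that those positions have no effect.

Let $s=(T+K_{\kappa_\infty})^{-1}y$. For the feature map $\phi$ of an element of $\mathcal F$, put $S_{i,\phi}=\sum_\mu s_\mu\phi(x_i^\mu)$. This is a linear function of $y=\sum_jY_j$, with Hilbert–Schmidt norm at most $\sqrt P/T$. On the event $\|\Sigma\|\le C$, Rosenthal's inequality gives

$$\mathbb E|S_{i,\phi}|^6\le C(P^3+kP^3).$$

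A union bound yields $\max_{i,\phi}|S_{i,\phi}|=o(k)$.

Consequently $|(K_{\kappa'}-K_{\kappa_\infty})s|=o(\sqrt k)$, uniformly over these arrays. So $s'=(T+K_{\kappa'})^{-1}y$ satisfies $|s'-s|=o(\sqrt k)$. Finally,

$$\|\hat f_{\kappa'}-\hat f_{\kappa_\infty}\|\le\|\Psi'\Phi'^*\|\,|s'-s|+\frac{2n}k\max_{i,\phi}|S_{i,\phi}|=o(1).\qquad∎$$

**Corollary 3.** Write $\chi=\prod_{j\in S}z_j$. Then $\kappa_*=\chi\otimes\chi\in\mathcal U$.

(a) The oracle is ridge regression on the $P\times k$ matrix $Z_{\mu i}=\chi(x_i^\mu)/\sqrt k$, whose entries are i.i.d. Its error is a Gaussian quadratic form, which concentrates around $\frac1k\operatorname{Tr}(1+Z^\top Z/\Delta)^{-1}$. The limiting spectral law of $Z^\top Z$ is Marchenko–Pastur, with inverse moment $1/(\alpha-1)$. So the limit of the error is at most $\Delta/(\alpha-1)$. Now apply Theorem 1.

(b), (c) For any patch kernel, $|\Psi^*f_*|^2=k^{-2}\sum_ic_i^2\,\langle\chi,\kappa\chi\rangle$. We also have $\|f_*\|^2\to1$ and $|y|^2/P\to1+\Delta$. Hence

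$$2\langle f_*,\hat f_\kappa\rangle\le\frac{|\Psi^*f_*|\,|y|}{\sqrt T}\le\Big[\frac{\alpha(1+\Delta)}\Delta\,\langle\chi,\kappa\chi\rangle\Big]^{1/2}+o(1),$$

uniformly in $\kappa$. Since $\|\hat f-f_*\|^2\ge\|f_*\|^2-2\langle f_*,\hat f\rangle$, Theorem 2 and Lemma C1 reduce both claims to a bound on $\langle\chi,\kappa\chi\rangle$.

The kernel $\kappa_\infty$ is invariant under permutations of the $D$ coordinates and has trace at most one. So $\langle\chi,\kappa_\infty\chi\rangle\le\binom Dn^{-1}$, which proves (b).

With one hidden layer, each channel $u$ is monotone in every coordinate. So $|\mathbb E\chi u|\le|\mathbb Ez_ju|$ for each $j\in S$. Bessel's inequality gives $(\mathbb E\chi u)^2\le1/n$. Thus $\langle\chi,\hat\kappa\chi\rangle\le1/n$ for all weights, which proves (c). ∎
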